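# Sharp Convergence Rates of the Classical Schwarz Method for Maxwell's Equations in a Loaded Waveguide

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical Schwarz method for the time harmonic Maxwell equations exchanges characteristic variables, and Fourier analysis gives its convergence rate when the coefficients are constant. We determine the range of rates that occur when the conductivity varies. We consider two subdomains in a perfectly conducting waveguide whose cross section is simply connected, and either smooth or rectangular. Permittivity and permeability are constant, the frequency is fixed and is not a cut-off frequency, and the conductivity is nonnegative, nonzero, Lipschitz and compactly supported. For a small overlap $L$, the number of iterations needed to halve every interface error is at least of order $L^{-3/4}$ and at most of order $1/(L\log(1/L))$. Both orders are attained, and so is every power of $L$ between them. Without overlap, the worst-case residual after $n$ iterations lies between the orders $n^{-1/3}$ and $1/\log n$, and the same examples are sharp. In a rectangular guide, the exponent for Maxwell's equations can be strictly worse than the one for the Helmholtz equation with the same absorption.

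## 1. Introduction

Schwarz methods that exchange characteristic, or impedance, data go back for Maxwell's equations to Després, Joly and Roberts [8]. Energy estimates prove convergence without overlap in great generality, but give no rate, see [6]. Rates have mostly come from separation of variables. Dolean, Gander and Gerardo-Giorda [9], who call this algorithm the classical Schwarz method, found for two half spaces and constant coefficients the convergence factor

$$
\rho(k)=\left|\frac{\lambda-i\omega}{\lambda+i\omega}\,e^{-\lambda L}\right|,\qquad \lambda=\sqrt{k^2-\omega^2+i\omega\sigma}. \tag{1.1}
$$

Here $k$ is the tangential frequency, $\sigma$ the conductivity and $L$ the overlap. For $\sigma=0$ and $k$ kept away from $\omega$, the maximum of $\rho$ is $1-O(L)$. For $\sigma>0$, the case studied further in [11], one has $-\log\rho\approx\omega^2\sigma k^{-3}+kL$ at large $k$, and the maximum is $1-O(L^{3/4})$. The paper [9] relates the method to one for the scalar Helmholtz equation. It ends with a computation outside the scope of its analysis, in which a conducting body fills part of a microwave oven.

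The modal analysis and the correspondence with the Helmholtz equation were extended to homogeneous waveguides of general cross section in [10]. Gander and Zhang [12] studied the influence of the outer boundary for the Helmholtz equation with constant coefficients, and found a logarithmic correction to $1-O(L)$ in a guide with absorbing ends. For Maxwell's equations with variable coefficients, Cen, Gong, Spence and Yu [5] give sufficient conditions for convergence in terms of norms of impedance-to-impedance maps. For the Helmholtz equation, such maps are analyzed by rays as $\omega\to\infty$ in [15]. We know of no earlier sharp rate for a conductivity that varies along the interface, and hence couples all modes and both polarizations.

Our purpose is to find how far the rates obtained from (1.1) survive, or can be improved, for such conductivities. Let $N(L)$ be the number of double iterations that halves every interface error. For two subdomains in a waveguide, under the assumptions of Section 2, we prove

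$$
c\,L^{-3/4}\le N(L)\le \frac{C}{L\log(1/L)}\qquad\text{for small }L>0.
$$

Thus any load, however weak or remote, improves on the lossless order $1/L$, and none improves on the order given by a constant conductivity. Our examples attain both bounds and every exponent in $[3/4,1)$.

The mechanism can be read from the phase in (1.1). For $\sigma=L=0$, two iterations multiply an evanescent mode by $e^{-4i\arcsin(\omega/k)}$. The iteration therefore acts like a dispersive wave equation *on the interface*, with the iteration index as time. Errors travel along billiard rays of the cross section until they meet the conductor.

We borrow several ideas from the theory of damped waves: geometric control [2], logarithmic decay [16], the comparison of damped and undamped motions [13], the use of Schrödinger observability on the torus [1], and the boundary layer for a damping that vanishes like a power [7]. Our contribution is the reduction of the Schwarz iteration to such questions, uniformly in the overlap, and the rates that follow from it.

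Section 2 treats Maxwell's equations in a half guide. Section 3 defines the algorithm and the examples, and proves the rates with overlap. Section 4 treats the case without overlap, and Section 5 concludes.

## 2. Maxwell's Equations in a Waveguide

We scale permittivity and permeability to one. In $\Omega=\mathbb R\times S$, with coordinates $(x,y,z)$, the errors of the iteration are outgoing solutions of

$$
\operatorname{curl}H=(i\omega+\sigma)E,\qquad \operatorname{curl}E=-i\omega H,\qquad \mathbf n\times E=0\ \text{ on }\partial\Omega. \tag{2.1}
$$

**Standing assumptions.**

- $S\subset\mathbb R^2$ is a bounded, simply connected domain, which has a $C^\infty$ boundary or is a rectangle.
- $\omega>0$, and $\omega^2$ is neither a Dirichlet nor a Neumann eigenvalue of $S$.
- $\sigma\ge0$ is Lipschitz on $\overline\Omega$, is not identically zero, and vanishes for $|x|\ge x_*$. We call such a $\sigma$ a *load*.

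Constants, including those in $\lesssim$ and $\asymp$, may depend on $S,\omega,\sigma$. Unmarked norms are $L^2$ or $\ell^2$ norms, or the induced operator norms. The operators $\nabla$, $\nabla^\perp=(-\partial_z,\partial_y)$ and $\Delta$ act in $(y,z)$, while $\operatorname{div}$ acts in all three variables.

Set $V=(E_y,E_z)$ and $I=(H_z,-H_y)$. The characteristic variables are $w_\pm=V\pm I$. If $\sigma E$ is replaced by a given current $J=(J_x,J_t)$, then (2.1) becomes

$$
\begin{aligned}
\partial_xV&=-i\omega I+\nabla E_x,& i\omega E_x&=\nabla\cdot I-J_x,\\
\partial_xI&=-i\omega V-\nabla^\perp H_x-J_t,\qquad& i\omega H_x&=-\nabla^\perp\cdot V.
\end{aligned}\tag{2.2}
$$

Let $\varphi_m$ run through real orthonormal systems of all Dirichlet eigenfunctions (TM modes) and all nonconstant Neumann eigenfunctions (TE modes), with $-\Delta\varphi_m=\kappa_m^2\varphi_m$. The fields $v_m=\nabla\varphi_m/\kappa_m$ (TM) and $v_m=\nabla^\perp\varphi_m/\kappa_m$ (TE) form an orthonormal basis of $X=L^2(S)^2$. We write $g_m=(g,v_m)$ and

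$$
\lambda(\kappa)=\sqrt{\kappa^2-\omega^2}\in(0,\infty)\cup i(0,\infty),\qquad r(\kappa)=\frac{\lambda-i\omega}{\lambda+i\omega}.
$$

Then $|\lambda_m|\asymp|\lambda_m+i\omega|\asymp\kappa_m$, $0<|r_m|\le1$ and $r_m^2\ne1$. For $\kappa>\omega$ we have $r^2=e^{-i\vartheta(\kappa)}$, where $\vartheta(\kappa)=4\arcsin(\omega/\kappa)$.

Drop the index $m$ and let $V,I,j$ be the coefficients of $V,I,J_t$ on $v_m$. For TM modes let $e,j_x$ be those of $E_x,J_x$ on $\varphi_m$. With the wall condition, (2.2) reads

$$
\begin{aligned}
\text{TE:}\quad&V'=-i\omega I,&& i\omega I'=-\lambda^2V-i\omega j,\\
\text{TM:}\quad&i\omega V'=-\lambda^2I-\kappa j_x,&& I'=-i\omega V-j,\qquad i\omega e=-\kappa I-j_x.
\end{aligned}\tag{2.3}
$$

The *half guide problem* is (2.3) for $x>0$, with $w_+(0)=g\in X$ and a current $J\in L^2$ that vanishes outside $Q=(0,x_*+1)\times S$. Outgoing means that each mode is a multiple of $e^{-\lambda x}$ beyond $Q$. For $J=0$ the electric field is $\mathcal Eg$, where

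$$
\mathcal Ev_m=\frac{i\omega e^{-\lambda x}}{\lambda+i\omega}\,(0,v_m)\quad\text{(TE)},\qquad
\mathcal Ev_m=\frac{e^{-\lambda x}}{\lambda+i\omega}\,(-\kappa\varphi_m,\lambda v_m)\quad\text{(TM)}. \tag{2.4}
$$

These fields are orthogonal in $L^2(Q)^3$. Their norms have order $\kappa^{-3/2}$ (TE) and $\kappa^{-1/2}$ (TM).

For $0\le L\le1$, let $U$, $D$, $\tau$ be the diagonal operators on $X$ with entries

$$
U_m=-r_m\ \text{(TE)},\quad U_m=r_m\ \text{(TM)},\qquad D_m=e^{-\lambda_mL},\qquad \tau_m=\min(1,\kappa_mL).
$$

Let $a_m=\|j\|$ for TE modes and $a_m=\|(j_x,j)\|$ for TM modes, so that $\sum a_m^2=\|J\|^2$. If $\operatorname{div}J\in L^2((0,\infty)\times S)$, let $\tilde a_m=\|j_x'-\kappa j\|$ for TM modes and $\tilde a_m=0$ otherwise, so that $\sum\tilde a_m^2=\|\operatorname{div}J\|^2$.

**Lemma 2.1.** *The half guide problem has a unique solution. In $Q$ it satisfies $E=\mathcal Eg+\mathcal GJ$, with $\mathcal G$ bounded on $L^2(Q)^3$. Moreover,*

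$$
w_-(0)=Ug+d,\qquad d_m=-2\int_QJ\cdot\mathcal Ev_m,\qquad |d_m|\le2\|\mathcal Ev_m\|a_m, \tag{2.5}
$$

$$
\|w_-(0)\|^2\le\|g\|^2-4\operatorname{Re}(J,E). \tag{2.6}
$$

*If $M^2:=\|g\|^2+\|J\|^2+\|\operatorname{div}J\|^2$ is finite, then*

$$
w_-(L)=Dw_-(0)+b,\qquad |b_m|\lesssim\sqrt L\,(a_m+\sqrt{\tau_m}\,\tilde a_m), \tag{2.7}
$$

*and for every $\nu>0$,*

$$
\|w_-(L)\|^2+c\|\tau^{1/2}g\|^2\le\|g\|^2-4\operatorname{Re}(J,E)+\nu\|J\|^2+C_\nu LM^2. \tag{2.8}
$$

*Proof.* Put $q=\lambda V-i\omega I$ for TE modes and $q=i\omega V-\lambda I$ for TM modes. The outgoing condition says that $q=0$ beyond $Q$. The problem becomes

$$
\begin{aligned}
\text{TE:}\quad&q'=\lambda q+i\omega j,&&V'+\lambda V=q,&&(\lambda+i\omega)V(0)=i\omega g_m+q(0),\\
\text{TM:}\quad&q'=\lambda q+\lambda j-\kappa j_x,&&I'+\lambda I=-q-j,&&(\lambda+i\omega)I(0)=i\omega g_m-q(0).
\end{aligned}
$$

We integrate the first equation backwards and the second forwards. On $(0,x_*+1)$ the kernel $e^{-\lambda x}$ has $L^1$ norm $O(\kappa^{-1})$ and $L^2$ norm $O(\kappa^{-1/2})$. Hence $\|q\|+\kappa^{-1/2}|q(0)|$ is $O(a_m/\kappa)$ for TE modes and $O(a_m)$ for TM modes. If $g=0$, this gives $\|V\|\lesssim a_m$ for TE modes. For TM modes it gives $\kappa\|I\|\lesssim a_m$, and so $\|V\|+\|e\|\lesssim a_m$. Thus $\mathcal G$ is bounded.

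The identity $w_-=U_mw_++2q/(\lambda+i\omega)$ gives (2.5). By (2.3), $(\operatorname{Re}V\bar I)'=-\operatorname{Re}(j\bar V+j_x\bar e)$, without the last term for TE modes. Beyond $Q$ we have $\operatorname{Re}V\bar I\ge0$. Since $|w_+|^2-|w_-|^2=4\operatorname{Re}V\bar I$, we obtain (2.6).

Next,

$$
w_-'+\lambda w_-=q+j+\frac{P}{i\omega},\qquad P=\lambda q\ \text{ (TE)},\qquad P=\lambda q-\kappa j_x\ \text{ (TM)}.
$$

All terms on the right have norm $O(a_m)$, except possibly $P$ in the TM case. There

$$
P'=\lambda P-\omega^2j-\kappa(j_x'-\kappa j),
$$

so $\sup|P|\lesssim a_m+\kappa^{1/2}\tilde a_m$. Integration over $(0,L)$ gives

$$
|b_m|\lesssim\sqrt L\,a_m+\min(L,\kappa^{-1})\,\kappa^{1/2}\tilde a_m,
$$

which implies (2.7).

Finally put $w=w_-(0)$, so that $\|w\|\lesssim M$. Evanescent modes have $1-|D_m|^2\gtrsim\tau_m$ and $|U_m|=1$. The finitely many other modes have $\tau_m\lesssim L$. Also $\tau_m|d_m|^2\lesssim La_m^2$. Therefore

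$$
\begin{aligned}
\|Dw\|^2&\le\|w\|^2-c\|\tau^{1/2}w\|^2+CLM^2,\\
2|(Dw,b)|+\|b\|^2&\lesssim\sqrt L\,M\big(\|J\|+\|\tau^{1/2}w\|\big)+LM^2,\\
\|\tau^{1/2}g\|^2&\lesssim\|\tau^{1/2}w\|^2+LM^2.
\end{aligned}
$$

Young's inequality and (2.6) now give (2.8). ∎

## 3. Convergence Analysis with Overlap

### 3.1. The Classical Schwarz Algorithm

Let $\Omega_1=(-\infty,L)\times S$ and $\Omega_2=(0,\infty)\times S$. At step $n$, the errors solve (2.1) in each subdomain, with

$$
w_-^{1,n}=w_-^{2,n-1}\ \text{ at }x=L,\qquad w_+^{2,n}=w_+^{1,n-1}\ \text{ at }x=0.
$$

The reflection $x\mapsto L-x$, with a change of sign of $E_x$, $J_x$ and $I$, preserves (2.2) and exchanges $w_+$ and $w_-$. Both subdomain problems are thus half guide problems with $J=\sigma_jE$, where $\sigma_1(x,\cdot)=\sigma(L-x,\cdot)$ and $\sigma_2=\sigma$.

Let $R_j$ map the data $g$ of problem $j$ to $w_-(L)$. Two steps act on the interface error by $T=R_2R_1$. We define

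$$
N(L)=\min\{n:\ \|T^n\|\le\tfrac12\}.
$$

If $N(L)$ is finite, the algorithm converges geometrically. For $\sigma=0$, the operator $T$ would be diagonal with entries $t_m=r_m^2e^{-2\lambda_mL}$, and $N(L)\asymp1/L$.

**Lemma 3.1.** *Each subdomain problem has a unique solution. It satisfies $\|E\|+\|\operatorname{div}(\sigma_jE)\|\lesssim\|g\|$ on $Q$, as well as $\|\sqrt{\sigma_j}\,\mathcal Eg\|\lesssim\|\sqrt{\sigma_j}E\|$ and*

$$
\|R_jg\|^2+\|\sqrt{\sigma_j}E\|^2+c\|\tau^{1/2}g\|^2\le(1+CL)\|g\|^2. \tag{3.1}
$$

*Proof.* The problem is equivalent to

$$
(\mathrm{Id}-\sqrt{\sigma_j}\,\mathcal G\sqrt{\sigma_j})\,\sqrt{\sigma_j}E=\sqrt{\sigma_j}\,\mathcal Eg.
$$

By (2.6) with $g=0$, the bounded operator on the left has real part at least $\mathrm{Id}$. This gives unique solvability and the bounds on $E$ and $\sqrt{\sigma_j}\,\mathcal Eg$. Since $(i\omega+\sigma_j)E$ is divergence free,

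$$
\operatorname{div}(\sigma_jE)=\frac{i\omega}{i\omega+\sigma_j}\operatorname{grad}\sigma_j\cdot E.
$$

So $M\lesssim\|g\|$, and (2.8) with $\nu$ small gives (3.1). ∎

Exchanging $R_1$ and $R_2$ does not affect any order of convergence, because $(R_1R_2)^{n+1}=R_1T^nR_2$. We number the subdomains so that the uniform limit of $\sigma_1$ as $L\to0$ is not identically zero on $Q$.

### 3.2. A Hierarchy of Loads

We say that $\sigma$ has the *profile* $s=s(y,z)$ if $\sigma\lesssim s$ everywhere, and $\sigma\gtrsim s$ for $|x|\le x_0$, for some $x_0>0$. We consider five cases, and attach an exponent $p$ to four of them.

**Case 1 (geometric control).** The boundary of $S$ is smooth and has no contact of infinite order with its tangents. For some $c>0$, every generalized billiard ray in $\overline S$ of length $1/c$ meets $\{\sigma(0,\cdot)>c\}$. This holds, for example, in a disk with $\sigma(0,\cdot)>0$ on the wall. Set $p=3$.

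**Case 2 (a slab in a rectangle).** $S=(0,Y)\times(0,Z)$, and the profile is $(y-y_0)_+^\beta$, with $0<y_0<Y$ and $\beta\ge1$. Set $p=3+2/(\beta+2)$.

**Case 3 (a graded load in a disk).** $S$ is the unit disk, with polar coordinates $(\varrho,\alpha)$, and the profile is $(1-\varrho)^\beta$, with $\beta\ge1$. Set $p=3+2\beta/3$.

**Case 4 (a hidden load).** Either $S$ is a disk and $\sigma$ vanishes near the wall, or $S$ is arbitrary and $\sigma$ vanishes near $x=0$.

**Case 5 (a general load in a rectangle).** $S$ is a rectangle and $\sigma(0,\cdot)\not\equiv0$. Set $p=5$.

Cases 1, 2 and 3 give $p=3$, $p\in(3,11/3]$ and $p\in[11/3,\infty)$, so every $p\ge3$ occurs. Table 1 lists the results of Theorems 3.6 and 4.1.

| Case | With overlap: $N(L)$ | Without overlap: $\Vert T^n-T^{n+1}\Vert$ |
|---|---|---|
| 1 | $\asymp L^{-3/4}$ | $\asymp n^{-1/3}$ |
| 2 | $\asymp L^{-(3\beta+8)/(4\beta+10)}$ | $\asymp n^{-(\beta+2)/(3\beta+8)}$ |
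| 3 | $\asymp L^{-(2\beta+9)/(2\beta+12)}$ | $\asymp n^{-3/(2\beta+9)}$ |
| 4 | $\asymp 1/(L\log(1/L))$ | $\asymp 1/\log n$ |
| 5 | $\lesssim L^{-5/6}$ | $\lesssim n^{-1/5}$ |

*Table 1. Asymptotic behavior as $L\to0$ and as $n\to\infty$. We do not claim that the bounds in Case 5 are sharp.*

### 3.3. Slowly Converging Errors

The load converts each mode into many others, so we compare entire trajectories of the iteration.

**Lemma 3.2.** *Let $E^0$ solve the half guide problem with data $g^0$ and current $J^0$. Suppose that $\|g^0\|=1$, that $\|J^0\|+\|\operatorname{div}J^0\|\lesssim1$, and that $w_-(L)=\zeta g^0$ with $|\zeta|\le1$. Suppose also that, for $j=1,2$,*

$$
\sigma_jE^0-J^0=\sqrt{\sigma_j}\,A_j+B_j,\qquad \|A_j\|^2+\|B_j\|\le\Theta\le1.
$$

*Then $\|T^ng^0-\zeta^{2n}g^0\|^2\lesssim n(\Theta+L)$ whenever $nL\le1$.*

*Proof.* Start the iteration from $g^0$. Let $g^l$ be the data after $l<2n$ subdomain solves, and $E$ the field of the next solve. By (3.1), $\|g^l\|\lesssim1$. The difference $\tilde E=E-\zeta^lE^0$ solves the half guide problem with data $\tilde g^l=g^l-\zeta^lg^0$ and current

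$$
\tilde J=\sigma_jE-\zeta^lJ^0=\sigma_j\tilde E+\zeta^l(\sqrt{\sigma_j}A_j+B_j).
$$

Lemmas 2.1 and 3.1 give $M\lesssim1$ and $\|\tilde E\|\lesssim1$. Hence

$$
-4\operatorname{Re}(\tilde J,\tilde E)\le-2\|\sqrt{\sigma_j}\tilde E\|^2+C\Theta,\qquad
\|\tilde J\|^2\lesssim\|\sqrt{\sigma_j}\tilde E\|^2+\Theta.
$$

By (2.8) with $\nu$ small, $\|\tilde g^{l+1}\|^2\le\|\tilde g^l\|^2+C(\Theta+L)$. Since $\tilde g^0=0$, summation concludes the proof. ∎

**Proposition 3.3.** *For every large $K$ there is $k\in[K,2K]$ such that, for all small $L\ge0$, Lemma 3.2 applies with $\zeta^2=r(k)^2e^{-2\lambda(k)L}$ and $\Theta\lesssim k^{-3}$. One can achieve $\Theta\lesssim k^{-p}$ in Cases 2 and 3, and $\Theta\lesssim e^{-ck}$ in Case 4. The constants and the range of $L$ do not depend on $K$.*

*Proof.* Except in Case 2, we take a TE mode $g^0=v_m$, with $k=\kappa_m$ and $J^0=0$. Then we may take

$$
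\Theta=\max_j\|\sqrt{\sigma_j}\,\mathcal Ev_m\|^2\lesssim k^{-3}.
$$

Weyl's law provides such a $k$ in $[K,2K]$. If $\sigma$ vanishes near $x=0$, then (2.4) gives $\Theta\lesssim e^{-ck}$.

*The disk.* Take the first Neumann eigenfunction $f(\varrho)\cos n\alpha$ of angular order $n$. A test function supported in a boundary layer of width $n^{-2/3}$ shows that $n^2\le k^2\le n^2+Cn^{4/3}$. Let $\psi=\frac n2(1-\varrho)^{3/2}$. Testing the radial equation with $e^{2\psi}f$ gives Agmon's identity

$$
\int_0^1\Big(|(e^\psi f)'|^2+\big(n^2\varrho^{-2}-k^2-\psi'^2\big)e^{2\psi}f^2\Big)\varrho\,d\varrho=0.
$$

The inner bracket is at least $\frac12n^2(\varrho^{-2}-1)-Cn^{4/3}$. It exceeds $n^{4/3}$ outside a layer $1-\varrho\lesssim n^{-2/3}$, and in that layer $\psi$ is bounded. Thus $\|e^\psi\varphi_m\|\lesssim1$. Using the identity again, with $|\psi'|\le n$, we get

$$
\int_Se^{n(1-\varrho)^{3/2}}|v_m|^2\lesssim1.
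$$

This gives $\Theta\lesssim k^{-3-2\beta/3}$ in Case 3, and $\Theta\lesssim e^{-ck}$ if $\sigma$ vanishes near the wall.

*Case 2.* Here the slow error has TM polarization. For a large integer $q$, put

$$
k^2=(q\pi/Z)^2+(\pi/y_0)^2,\qquad \ell=k^{-2/(\beta+2)},\qquad\text{so that}\quad k^2\ell^\beta=\ell^{-2},\quad k\ell\ge1. \tag{3.2}
$$

Let $\gamma$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $\lambda=\lambda(k)$, define

$$
u=\gamma\Big(\frac{y-y_0}{\ell}\Big)\sin\frac{\pi y}{y_0}\,\sin\frac{q\pi z}{Z},\qquad
f(x)=\frac{\gamma(2x/x_0)\,e^{-\lambda x}}{k(\lambda+i\omega)}.
$$

The fields $I=i\omega f\nabla u$, $V=-f'\nabla u$, $E_x=-(f''+\omega^2f)u$ and $H_x=0$ satisfy the wall condition. They solve (2.2) with $J^0_t=0$ and

$$
J^0_x=i\omega f\,(\Delta+k^2)u+i\omega(f''-\lambda^2f)\,u.
$$

Their data are $g^0=\nabla u/k$, of norm $\asymp1$. For $L\le x_0/2$ we have $w_-(L)=r(k)e^{-\lambda L}g^0$.

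The second term of $J^0_x$ and its $x$-derivative are $O(e^{-ck})$, and we put this term into $B_j$. The first term is $O(k^{-2}\ell^{-1}e^{-\lambda x})$. It is supported in $\ell\le y-y_0\le2\ell$, $x\le x_0$, where $\sigma_j\gtrsim\ell^\beta$. On the support of $\sigma_j$ we have $|E^0|\lesssim\ell e^{-\lambda x}$, and $E^0=0$ for $y\ge y_0+2\ell$. Hence

$$
\|A_j\|^2\lesssim k^{-1}\ell^{\beta+3}+k^{-5}\ell^{-1-\beta}=2k^{-3}\ell=2k^{-p}.
$$

Finally, $\|J^0\|+\|\operatorname{div}J^0\|\lesssim k^{-3/2}\ell^{-1/2}\le1$. It remains only to normalize $g^0$. ∎

### 3.4. Reduction to the Interface

To bound the iteration count from above, we study approximate eigenvectors:

$$
\|g\|=1,\qquad|\xi|=1,\qquad\|(T-\xi)g\|\le\delta,\qquad0\le L\le\delta,\qquad\delta>0. \tag{3.3}
$$

The *median frequency* $k_0$ of $g$ is the smallest number with $\sum_{\kappa_m\le k_0}|g_m|^2\ge\frac12$. The modes with $\kappa_m\ge k_0$ also carry at least half of the mass.

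**Proposition 3.4.** *Under (3.3), $k_0\to\infty$ uniformly as $\delta\to0$, and $k_0L\lesssim\delta$ for small $\delta$. If $\delta$ is small and $k_0^3\delta\le1$, then $\xi=r(k)^2$ for some $k\asymp k_0$.*

*In this situation put $\eta=k^3\delta$. Let $u_D$ and $u_N$ be the sums of $g_m\varphi_m$ over the TM and the TE modes, respectively, in the band $k/2\le\kappa_m\le2k$. Then*

$$
\|u_D\|^2+\|u_N\|^2\ge\tfrac12,\qquad\|(\Delta+k^2)u_D\|\lesssim k\sqrt\eta,\qquad\|(\Delta+k^2)u_N\|\lesssim\sqrt\eta, \tag{3.4}
$$

$$
\|\sqrt{\sigma_1}\,e^{-\lambda(k)x}u_D\|_{L^2(Q)}\lesssim\sqrt\delta. \tag{3.5}
$$

*If $\chi$ is a function on $\overline S$ with $0\le\chi\le1$ and $|\nabla\chi|\le k$, and if $\sigma_1\ge\sigma_0>0$ on $(x_1,x_1+1/k)\times\operatorname{supp}\chi$ for some $x_1\ge0$, then*

$$
\|\chi u_D\|^2+\|\chi u_N\|^2\lesssim e^{kx_1}\sqrt{\eta/\sigma_0}. \tag{3.6}
$$

*Proof.* **Dissipation.** Let $E^j$, $J^j=\sigma_jE^j$, $d^j$ and $b^j$ belong to the two solves that produce $Tg$. Since $\|Tg\|\ge1-\delta$, two applications of Lemma 3.1 give

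$$
\sum_j\|\sqrt{\sigma_j}E^j\|^2+\|\sqrt{\sigma_1}\,\mathcal Eg\|^2+\|\tau^{1/2}g\|^2\lesssim\delta. \tag{3.7}
$$

The last term shows that $\min(1,k_0L)\lesssim\delta$, and hence $k_0L\lesssim\delta$.

Suppose that $k_0$ stayed bounded along a sequence with $\delta\to0$. A subsequence of the vectors $g$ would have a weak limit $g^*\ne0$. By (3.7), $\mathcal Eg^*$ would vanish on an open subset of $Q$. It solves the Helmholtz equation with constant coefficients, so it is analytic and would vanish on $Q$. This contradicts the injectivity of $\mathcal E$.

**Localization in frequency.** With $f=(T-\xi)g$, (2.5) and (2.7) give

$$
(t_m-\xi)g_m=f_m-(D^2Ud^1+Dd^2+DUb^1+b^2)_m. \tag{3.8}
$$

From now on $a_m$ denotes the sum of the modal norms of $J^1$ and $J^2$, so that $\sum a_m^2\lesssim\delta$. We also have $\|b^j\|\lesssim\sqrt L$. In particular, the right side of (3.8) has norm $O(\sqrt\delta)$.

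Assume now that $k_0^3\delta\le1$. Since $\kappa_m|d^j_m|^2\lesssim a_m^2$,

$$
\sum_m\min(\kappa_m,k_0)\,|t_m-\xi|^2|g_m|^2\lesssim k_0(\delta^2+L)+\delta\lesssim\delta. \tag{3.9}
$$

For evanescent modes we have $|r_m^2-\xi|\le2|t_m-\xi|$. By (3.9), some mode with $\kappa_m\ge k_0$ satisfies $|r_m^2-\xi|\lesssim k_0^{-2}$. Thus $\xi=e^{-i\vartheta}$, with

$$
-Ck_0^{-2}\le\vartheta\le\vartheta(k_0)+Ck_0^{-2}.
$$

So $\xi$ is close to $1$. Since $r_m^2\neq1$, it follows that $|t_m-\xi|\ge c$ for the finitely many modes with $\kappa_m<2\omega$.

Again by (3.9), some mode with $\kappa_m\le k_0$ satisfies $|t_m-\xi|\lesssim1/(k_0\kappa_m)$. This mode must have $\kappa_m\ge2\omega$, and hence

$$
\vartheta\ge\frac{4\omega-C/k_0}{\kappa_m}\ge\frac{4\omega-C/k_0}{k_0}.
$$

Therefore $\vartheta=\vartheta(k)$ with $k\asymp k_0$, and $|t_m-\xi|\gtrsim|\kappa_m^{-1}-k^{-1}|$ for all $m$. Inserting this in (3.9) gives

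$$
\sum_{\text{band}}(\kappa_m-k)^2|g_m|^2\lesssim\eta,\qquad
\sum_{\text{off band}}\frac{|g_m|^2}{\min(\kappa_m,k)}\lesssim\delta. \tag{3.10}
$$

As $k\delta\to0$, the first two claims in (3.4) follow.

By (2.7), the part of $b^j$ in the band has norm $O(\sqrt{L\delta}+L\sqrt k)=O(\delta)$. The TE part of $d^j$ in the band has norm $O(k^{-3/2}\sqrt\delta)$. In the band, $|\kappa_m^2-k^2|\lesssim k^3|t_m-\xi|$. So (3.8) gives $\|(\Delta+k^2)u_N\|\lesssim\eta+\sqrt\eta\lesssim\sqrt\eta$.

**Observation.** Let $g_B$ be the part of $g$ in the band. By (3.10), $\|\mathcal E(g-g_B)\|^2\lesssim\delta$, and hence $\|\sqrt{\sigma_1}\,\mathcal Eg_B\|^2\lesssim\delta$.

In (2.4), replace $\kappa_m$ by $k$ in the functions of $x$ that multiply $\varphi_m$ and $\nabla^\perp\varphi_m$. This changes $\mathcal Ev_m$ by mutually orthogonal fields of norm $O(k^{-3/2}|\kappa_m-k|)$. By (3.10), it changes $\mathcal Eg_B$ by $O(\sqrt\delta)$. The $x$-component now gives (3.5), which implies (3.6) for $u_D$, since $\|\chi u_D\|\le1$. The transverse component gives

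$$
\|\sqrt{\sigma_1}\,W\|\lesssim\sqrt\delta,\qquad W=c_ke^{-\lambda(k)x}\nabla^\perp u_N+\nabla\Psi,\qquad|c_k|=\omega k^{-2},
$$

where $\Psi(x,\cdot)\in H^1_0(S)$ collects the TM modes.

For some $x\in(x_1,x_1+1/k)$ we thus have $\|W(x,\cdot)\|_{L^2(\operatorname{supp}\chi)}\lesssim\sqrt{k\delta/\sigma_0}$. Test $W(x,\cdot)$ against $\nabla^\perp(\chi^2u_N)$, which has norm $O(k)$ and is orthogonal to $\nabla\Psi$. The result is

$$
k^{-2}\,|(-\Delta u_N,\chi^2u_N)|\lesssim e^{kx_1}\sqrt{\eta/\sigma_0}.
$$

Together with (3.4), this proves (3.6) for $u_N$. ∎

### 3.5. Observability on the Interface

We use three known estimates. Each holds for Dirichlet and for Neumann conditions, for $k\ge1$, and for $u$ in the domain of the corresponding Laplacian. The constants depend on the nonempty open set $O$. Estimates on a torus pass to a rectangle by reflection.

- **(O1)** If $u$ is a sum of eigenfunctions with $\kappa_m\le2k$, then $\|u\|\le Ce^{Ck}\|u\|_{L^2(O)}$. This is the Lebeau–Robbiano spectral inequality [17]; see [3] for both boundary conditions.
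- **(O2)** If $S$ is as in Case 1, and every generalized ray of some fixed length meets the relatively open set $O\subset\overline S$, then $\|u\|\lesssim\|u\|_{L^2(O)}+k^{-1}\|(\Delta+k^2)u\|$. This is the resolvent form [18] of the theorem of Bardos, Lebeau and Rauch [2].
- **(O3)** If $S$ is a rectangle, then $\|u\|\lesssim\|u\|_{L^2(O)}+\|(\Delta+k^2)u\|$ for every $O$, see [14, 4].

**Proposition 3.5.** *If (3.3) holds with $\delta$ small, then $\delta\ge e^{-Ck_0}$. In Cases 1, 2, 3 and 5, $\delta\gtrsim k_0^{-p}$.*

*Proof.* We may assume that $k_0^3\delta\le1$, so that Proposition 3.4 applies. For any load, (3.6) holds with fixed $x_1$, $\sigma_0$ and $\chi$, where $\chi=1$ on a small disk $O$. Then (O1) and (3.4) give $1\lesssim e^{Ck}\sqrt\eta$, which is the first claim. In the rest of the proof, $x_1=0$.

*Cases 1 and 5.* Take a fixed $\chi$ supported in $\{\sigma(0,\cdot)>0\}$ and equal to $1$ on a set $O$ that is admissible in (O2) or (O3), respectively. In Case 1, (3.4) and (3.6) give $1\lesssim\eta^{1/4}+\eta^{1/2}$, so $\eta\gtrsim1$. In Case 5 they give

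$$
\|u_N\|\lesssim\eta^{1/4},\qquad\|u_D\|\lesssim\eta^{1/4}+k\sqrt\eta, \tag{3.11}
$$

so $\eta\gtrsim k^{-2}$.

*Case 3.* Let $u$ be the part of $u_D$ or of $u_N$ with $|\kappa_m-k|\le1$. By (3.10), the rest has norm $O(\sqrt\eta)$. Each angular component $f(\varrho)e^{in\alpha}$ of $u$ satisfies

$$
-\varrho^{-1}(\varrho f')'+(n^2\varrho^{-2}-k^2)f=F,\qquad\|F\|+\|f'\|\lesssim k\|f\|,
$$

with norms in $L^2(\varrho\,d\varrho)$. We claim that $|f(\varrho)|^2\lesssim k^{2/3}\|f\|^2$ for $1-\varrho\le k^{-2/3}$.

If $k^2-n^2\le4k^{4/3}$, testing with $f$ gives $\|f'\|\lesssim k^{2/3}\|f\|$. The claim then follows from the one-dimensional Sobolev inequality. Otherwise $k^2\varrho^2-n^2\ge2k^{4/3}$ in the layer, and the claim follows by integrating

$$
\big(\varrho^2|f'|^2+(k^2\varrho^2-n^2)|f|^2\big)'=2k^2\varrho|f|^2-2\varrho^2\operatorname{Re}(F\bar f')
$$

from $0$ to $\varrho$.

Hence, for a small fixed $c_1$, at most half of the mass of $u$ lies in $1-\varrho\le2c_1k^{-2/3}$. Take $\chi=1$ outside this layer and $\chi=0$ for $1-\varrho\le c_1k^{-2/3}$. Then $\sigma_0\asymp k^{-2\beta/3}$, and (3.4) and (3.6) give $1\lesssim\sqrt{\eta/\sigma_0}+\eta$. Thus $\eta\gtrsim k^{-2\beta/3}$.

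*Case 2.* Let $\ell=k^{-2/(\beta+2)}$. By (3.4) and (3.11), it suffices to prove that $\|u_D\|^2\lesssim\eta/\ell$. We first show that the large part of $(\Delta+k^2)u_D$ is essentially supported in the load.

In the band we have $D_m=1+O(\delta)$. For TM modes in the band, (3.8) therefore reads

$$
\big(r_m^2-r(k)^2\big)g_m=-r_md^1_m-d^2_m+\tilde f_m,\qquad\|\tilde f\|\lesssim\delta,
$$

where, by (2.5),

$$
d^j_m=\frac2{\lambda+i\omega}\int_0^\infty e^{-\lambda x}\Big(\kappa\,(J^j_x,\varphi_m)-\frac\lambda\kappa\,(J^j_t,\nabla\varphi_m)\Big)dx.
$$

Multiply by $\Gamma(\kappa_m)$, where $\Gamma(\kappa)=(k^2-\kappa^2)/(r(\kappa)^2-r(k)^2)$. The function $r^2$ is analytic in $1/\kappa$ near $0$, with nonzero derivative. So $\Gamma$ is smooth in the band, with $|\Gamma|\lesssim k^3$ and $|\Gamma'|\lesssim k^2$.

In the terms containing $d^j_m$, replace $\kappa_m$ by $k$ in all coefficients of the two inner products. The error is $O(k^{3/2}|\kappa_m-k|a_m)$. Thus

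$$
(k^2-\kappa_m^2)(g_m-\epsilon_m)=(F_0,\varphi_m)-(F_1,\nabla\varphi_m)+\Gamma(\kappa_m)\tilde f_m,\qquad|\epsilon_m|\lesssim k^{1/2}a_m,
$$

where $F_0$ and $F_1$ do not depend on $m$, and pointwise on $S$,

$$
|F_0|+k|F_1|\lesssim k^3\sum_j\int_0^\infty e^{-\lambda(k)x}|J^j|\,dx.
$$

Since $\sigma_j\lesssim s$, the Cauchy–Schwarz inequality and (3.7) give $F_0=k\sqrt s\,G_0$ and $F_1=\sqrt s\,G_1$, with $\|G_0\|+\|G_1\|\lesssim\sqrt\eta$.

Define $\tilde u\in H^1_0(S)$ by its Dirichlet coefficients. They are $g_m-\epsilon_m$ in the band, and $\big((F_0,\varphi_m)-(F_1,\nabla\varphi_m)\big)/(k^2-\kappa_m^2)$ outside it. Then $\|\tilde u-u_D\|\lesssim\sqrt\eta/k$. Using also (3.5), we obtain

$$
(\Delta+k^2)\tilde u=k\sqrt s\,G_0+\nabla\cdot(\sqrt s\,G_1)+G_2,\qquad\|G_2\|+k\|\sqrt s\,\tilde u\|\lesssim\sqrt\eta.
$$

Expand in $\sin(q\pi z/Z)$. The terms with $q\pi/Z>2k$ lie outside the band, and have total norm $O(\sqrt\eta/k)$. Each other coefficient $h(y)$ solves

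$$
h''+\mu h=P_0+P_1'+P_2,\qquad h(0)=0,\qquad\mu=k^2-(q\pi/Z)^2.
$$

Here $P_0=P_1=0$ for $y<y_0$. Put $\Lambda=(y_0,y_0+2\ell)$. Since $k\ell^{\beta/2}=1/\ell$,

$$
\ell\|P_0\|_{L^2(\Lambda)}+\|P_1\|_{L^2(\Lambda)}+\|P_2\|+\ell^{-1}\|h\|_{L^2(y_0+\ell,Y)}\le\gamma_q,\qquad\sum_q\gamma_q^2\lesssim\eta.
$$

It remains to show that $\|h\|\lesssim\gamma_q/\sqrt\ell$.

If $\mu<0$, let $\chi=1$ on $(0,y_0+\ell)$, decreasing linearly to $0$ at $y_0+2\ell$. Then $\|\chi'h\|\le\gamma_q$ and $\|P_0\|_{L^1(\Lambda)}\lesssim\gamma_q/\sqrt\ell$. Test the equation with $\chi^2h$ and use $\sup|\chi h|\lesssim\|(\chi h)'\|$. This gives

$$
\|(\chi h)'\|^2\lesssim\gamma_q^2+\gamma_q\ell^{-1/2}\|(\chi h)'\|,
$$

and the bound follows.

If $\mu\ge0$, put $K(y)=\sin(\sqrt\mu\,y)/\sqrt\mu$, with $K(y)=y$ for $\mu=0$. Then $|K(y)|\le|y|$ and $|K'|\le1$. The particular solution

$$
h_1(y)=\int_{y_0}^y\Big(K(y-t)(P_0+P_2)(t)+K'(y-t)P_1(t)\Big)dt
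$$

is $O(\gamma_q)$ on $(0,y_0)$ and $O(\gamma_q\sqrt\ell)$ on $\Lambda$. So the homogeneous solution $h_0=h-h_1$ has $L^2$ norm $O(\gamma_q\ell)$ on $(y_0+\ell,y_0+2\ell)$. If $\mu\ell^2\le1$, rescaling this interval gives $|h_0|+\ell|h_0'|\lesssim\gamma_q\sqrt\ell$ there. If $\mu\ell^2>1$, the amplitude of $h_0$ is itself $O(\gamma_q\sqrt\ell)$. In both situations $|h_0|\lesssim\gamma_q/\sqrt\ell$ on $(0,Y)$, which completes the proof. ∎

### 3.6. Convergence Rates

**Theorem 3.6.** *Under the standing assumptions, the classical Schwarz algorithm converges for all sufficiently small $L>0$, and*

$$
L^{-3/4}\lesssim N(L)\lesssim\frac1{L\log(1/L)}.
$$

*In Cases 1, 2 and 3, $N(L)\asymp L^{-p/(p+1)}$, so every exponent in $[3/4,1)$ is attained. In Case 4, $N(L)\asymp1/(L\log(1/L))$. In Case 5, $N(L)\lesssim L^{-5/6}$.*

*Proof.* **Lower bounds.** By Lemma 3.2 and Proposition 3.3,

$$
\|T^n\|\ge e^{-2nkL}-C\sqrt{n(\Theta+L)}>\tfrac12\qquad\text{for }n\le\frac c{\Theta+kL}.
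$$

If $\Theta\lesssim k^{-p}$, take $k\asymp L^{-1/(p+1)}$. The value $p=3$ is available for every load. If $\Theta\lesssim e^{-ck}$, take $k\asymp\log(1/L)$ with $e^{-ck}\le L$.

**Upper bounds.** Let

$$
\delta_*=\inf\{\|(T-\xi)g\|:\ \|g\|=1,\ |\xi|=1\},\qquad\delta=\max(2\delta_*,L).
$$

Then (3.3) holds for some $g$ and $\xi$. If $\delta$ is small, we have $k_0\lesssim\delta/L$, and Proposition 3.5 gives $\delta\gtrsim L\log(1/\delta)$. In the cases with an exponent $p$, it also gives $\delta^{p+1}\gtrsim L^p$. In particular $\delta>L$ for small $L$, so $\delta=2\delta_*$. Hence

$$
\delta_*\gtrsim L\log(1/L),\qquad\text{respectively}\qquad\delta_*\gtrsim L^{p/(p+1)}.
$$

These bounds hold trivially if $\delta$ is not small.

We conclude with the cut-off argument familiar from theorems of Gearhart–Prüss type. For $2\le n\le1/L$ and any $g$, put $\chi_l=\min(l,n-l)$ and $G(\xi)=\sum_{l=0}^n\chi_l\,\xi^{-l}T^lg$. Then

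$$
(T-\xi)G(\xi)=\sum_{l=1}^n(\chi_{l-1}-\chi_l)\,\xi^{1-l}T^lg.
$$

Parseval's identity on the unit circle gives

$$
\delta_*^2\sum_{l=0}^n\chi_l^2\|T^lg\|^2\le\sum_{l=1}^n\|T^lg\|^2.
$$

By (3.1), $\|T^ng\|\lesssim\|T^lg\|\lesssim\|g\|$ for $l\le n$. Therefore $\|T^n\|\lesssim1/(n\delta_*)$. Since $\delta_*/L\to\infty$, we may take for $n$ a large multiple of $1/\delta_*$, and so $N(L)\lesssim1/\delta_*$. ∎

The correspondence with the Helmholtz equation used in [9, 10] can fail for variable conductivity, even at the level of exponents.

**Corollary 3.7.** *In Case 5, consider the scalar equation $(\partial_x^2+\Delta+\omega^2-i\omega\sigma)u=0$ with Dirichlet walls, the same subdomains, and the transmission operator $\partial_{\mathbf n}+i\omega$. Its iteration count is of order $L^{-3/4}$. For the loads of Case 2, this is strictly smaller than the order for Maxwell's equations.*

*Proof.* Put $V=u$, $I=-\partial_xu/(i\omega)$ and $J=\sigma u$, and expand in the Dirichlet basis $v_m=\varphi_m$. Every mode satisfies the TE equations in (2.3), and $w_\pm$ are multiples of the transmitted data. The preceding arguments thus apply with only these modes present.

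In the last step of Proposition 3.4, the observed field is now a multiple of $k^{-1}e^{-\lambda(k)x}u_B$, where $u_B$ is the part of $g$ in the band. This gives $\|\chi u_B\|\lesssim\sqrt\eta$ directly, for $\chi$ as in Case 5. The TE bound in (3.4) gives $\|(\Delta+k^2)u_B\|\lesssim\sqrt\eta$. By (O3), $\eta\gtrsim1$, and the proof of Theorem 3.6 applies with $p=3$. ∎

**Remark 1.** Take a load that crosses the interface but stays away from the wall. In a rectangular guide, the method needs $O(L^{-5/6})$ iterations. In a circular guide containing the same load, it needs the order $1/(L\log(1/L))$.

## 4. The Case without Overlap

For $L=0$, the operator $T$ is a contraction by (3.1). Proposition 3.3 shows that $\|T^n\|=1$ for all $n$, so no uniform decay of the error is possible. The residual of the interface equation, which is the difference of consecutive iterates, does decay uniformly.

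We use two results of Seifert [19, Theorems 2.11 and 3.10]. Let $T$ be a power bounded operator on a Hilbert space, whose spectrum meets the unit circle exactly at $1$.

- If $\|(e^{i\theta}-T)^{-1}\|=O(e^{C/|\theta|})$ as $\theta\to0$, then $\|T^n-T^{n+1}\|=O(1/\log n)$.
- If this resolvent is $O(|\theta|^{-p})$ with $p\ge1$, then $\|T^n-T^{n+1}\|=O(n^{-1/p})$.

**Theorem 4.1.** *Under the standing assumptions, for $L=0$ and large $n$,*

$$
n^{-1/3}\lesssim\|T^n-T^{n+1}\|\lesssim\frac1{\log n}.
$$

*The exact order is $n^{-1/p}$ in Cases 1, 2 and 3, and $1/\log n$ in Case 4. In Case 5 the norm is $O(n^{-1/5})$.*

*Proof.* **Lower bounds.** Take $g^0$ from Proposition 3.3. Since $\zeta^2=e^{-i\vartheta(k)}$, there is an integer $l\asymp k$ with $|\zeta^{2l}-1|\ge1$. If $(n+l)\Theta\le c$, Lemma 3.2 gives

$$
\tfrac12\le\|T^ng^0-T^{n+l}g^0\|\le l\,\|T^n-T^{n+1}\|.
$$

Take for $K$ a large multiple of $n^{1/p}$, or of $\log n$ in Case 4. Again $p=3$ is available for every load.

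**Upper bounds.** Let (3.3) hold with $\xi\ne1$ and $\delta$ small, and fix a large constant $C_1$. If $k_0\le C_1/|\xi-1|$, Proposition 3.5 gives $\delta\ge e^{-C/|\xi-1|}$, respectively $\delta\gtrsim|\xi-1|^p$. Otherwise $|t_m-\xi|\ge|\xi-1|/2$ for all $\kappa_m\ge k_0$. The right side of (3.8) has norm $O(\sqrt\delta)$, so in this situation $\delta\gtrsim|\xi-1|^2$, which is stronger.

A spectral point of a contraction on the unit circle is an approximate eigenvalue. Hence $T-\xi$ is invertible for $\xi\ne1$, with the required resolvent bounds. The point $1$ is in the spectrum, because $\|Tg^0-g^0\|\to0$ as $k\to\infty$. Seifert's theorems now apply. ∎

## 5. Conclusions

For two subdomains in a loaded waveguide, we have found the best and the worst possible convergence orders of the classical Schwarz method. The order predicted by Fourier analysis for a constant positive conductivity cannot be improved by any Lipschitz load, and it is attained under geometric control on the interface. Every slower power up to the logarithmic limit occurs. In our examples the slow errors are TE whispering gallery modes in a disk, and TM waves bouncing between two walls of a rectangle.

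The analysis concerns the continuous, stationary iteration at fixed frequency, with constant permittivity and permeability. The lower bounds are for norms of powers of $T$, and we make no corresponding claim for its spectral radius. Krylov acceleration and the optimized transmission conditions of [9] are not covered. For a rectangle, the supremum of the exponents over all loads meeting the interface lies between $11/14$ and $5/6$, and its value remains open.

We close with a heuristic observation, which is not a consequence of our theorems. For the overlapping classical method on the unit square, with $\omega=2\pi$ and $L=1/16,\dots,1/128$, the paper [9] reports $18,27,46,71$ iterations. This growth is slower than the predicted $1/L$, and the discretization is suggested there as a cause. If the side walls carry impedance conditions, they shift large transverse eigenvalues by about $4i\omega$, as a conductivity $\sigma=4$ would. Formula (1.1) then gives $-\log\max\rho\approx\frac43(12\omega^2)^{1/4}L^{3/4}$, or about $18,30,50,85$ iterations for the tolerance $10^{-6}$. Absorption where the interface meets the boundary may therefore explain that experiment.

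## References

[1] N. Anantharaman and M. Léautaud. Sharp polynomial decay rates for the damped wave equation on the torus. *Anal. PDE* 7, 2014.

[2] C. Bardos, G. Lebeau, and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* 30, 1992.

[3] N. Burq and I. Moyano. Propagation of smallness and control for heat equations. *J. Eur. Math. Soc.* 25, 2023.

[4] N. Burq and M. Zworski. Control for Schrödinger operators on tori. *Math. Res. Lett.* 19, 2012.

[5] L. Cen, S. Gong, E. A. Spence, and Y. Yu. Convergence of parallel overlapping domain decomposition methods with impedance boundary conditions for time-harmonic Maxwell equations in heterogeneous media. arXiv:2606.04982, 2026.

[6] F. Collino, S. Ghanemi, and P. Joly. Domain decomposition method for harmonic wave propagation: a general presentation. *Comput. Methods Appl. Mech. Engrg.* 184, 2000.

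[7] K. Datchev and P. Kleinhenz. Sharp polynomial decay rates for the damped wave equation with Hölder-like damping. *Proc. Amer. Math. Soc.* 148, 2020.

[8] B. Després, P. Joly, and J. E. Roberts. A domain decomposition method for the harmonic Maxwell equations. In *Iterative Methods in Linear Algebra*, North-Holland, 1992.

[9] V. Dolean, M. J. Gander, and L. Gerardo-Giorda. Optimized Schwarz methods for Maxwell's equations. *SIAM J. Sci. Comput.* 31, 2009. arXiv:math/0610531.

[10] V. Dolean, A. Tonnoir, and P.-H. Tournier. Modal analysis of a domain decomposition method for Maxwell's equations in a waveguide. arXiv:2502.15548, 2025.

[11] M. El Bouajaji, V. Dolean, M. J. Gander, and S. Lanteri. Optimized Schwarz methods for the time-harmonic Maxwell equations with damping. *SIAM J. Sci. Comput.* 34, 2012.

[12] M. J. Gander and H. Zhang. Schwarz methods by domain truncation. *Acta Numerica* 31, 2022.

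[13] A. Haraux. Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugal. Math.* 46, 1989.

[14] S. Jaffard. Contrôle interne exact des vibrations d'une plaque rectangulaire. *Portugal. Math.* 47, 1990.

[15] D. Lafontaine and E. A. Spence. Sharp bounds on Helmholtz impedance-to-impedance maps and application to overlapping domain decomposition. arXiv:2211.14659, 2022.

[16] G. Lebeau. Équation des ondes amorties. In *Algebraic and Geometric Methods in Mathematical Physics*, Kluwer, 1996.

[17] G. Lebeau and L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20, 1995.

[18] L. Miller. Controllability cost of conservative systems: resolvent condition and transmutation. *J. Funct. Anal.* 218, 2005.

[19] D. Seifert. Rates of decay in the classical Katznelson–Tzafriri theorem. *J. Anal. Math.* 130, 2016. arXiv:1410.1297.
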